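# An Infinite, Finitely Generated Domain on which Transitive Closure is First-Order and NRB Logic is Complete for Non-Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an infinite data domain, generated from one constant by two permutations, on which every formula of transitive-closure logic is effectively equivalent to a first-order formula, and whose theory is decidable. Over this domain the NRB verification logic is sound, complete and decidable for non-recursive programs, nondeterministic ones included, even though a single loop can reach every value. The construction also shows that a Boolean stack adds expressive power to nondeterministic first-order dynamic logic, given two unary function symbols or one of higher arity. Finally, it shows that transitive-closure logic without a numerical sort cannot linearly order all finite connected domains.

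## 1 Introduction

The NRB logic of Breuer and Pickin [3] is a Hoare logic whose postconditions record how a code fragment was left: normally, or by a return, break, goto or exception. Their completeness theorem is meant to guarantee that an analyser which manipulates formulae loses nothing against one which explores states. Their setting combines three features: infinitely many values, each named by a term; a decidable assertion language; and a formula for every weakest precondition. They treat deterministic programs and leave nondeterministic ones open.

Over the integers these features are incompatible. The programs of [3] include counter machines and the assertions are Presburger formulae, so the valid triples are not recursively enumerable, while the finitely derivable ones are [1, 6]. The completeness argument must therefore take expressiveness as a hypothesis, in the manner of Cook [6]. Under that hypothesis nondeterminism causes no trouble (Proposition 1). The substantial question is whether the three features can be had together on *any* domain through which programs can range freely.

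Earlier work suggests that they cannot. Lipton [16] and Clarke, German and Halpern [5] showed, for deterministic languages with recursion, that an expressive domain either defines arithmetic or confines each program to boundedly many states on each input. Urzyczyn [19] showed that an infinite term-generated domain which is expressive for recursive programs defines arithmetic. Without recursion one can avoid arithmetic by trapping every program in a bounded region. Such traps are known for deterministic programs [7, 17, 20] and, using a binary operation, for nondeterministic ones [18].

With unary operations alone, a loop that guesses its way reaches every generated value, so no trap is possible. Hofmann and Ramyaa [13] showed moreover that nondeterministic programs can multiply in any Cayley graph, and can order families of Cayley graphs that had been used for deterministic lower bounds.

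We nevertheless answer the question positively. There is an infinite domain $A$, generated by two permutations, on which first-order logic with transitive closure collapses effectively to first-order logic and is decidable (Theorem 2). The closure operators may have any arity and may be nested under quantifiers and negation. Completeness and decidability of NRB over $A$, for non-recursive programs, follow (Theorem 3).

There are two further consequences. Harel, Kozen and Tiuryn [11] record that a Boolean stack strengthens deterministic dynamic logic, and leave the nondeterministic case open. Theorem 4 settles it for vocabularies with two unary function symbols or one of higher arity. Also, transitive-closure logic with numbers can order the reachable part of a locally ordered graph (cf. [9]). Theorem 5 shows that it cannot do so without numbers.

The idea is to make a program that can travel far lose track of where it is. We build a covering of an arbitrary connected domain in which each sufficiently spread-out configuration is either confined, or able to exchange the content of a register for almost any other. That register can then be eliminated. Induction on the number of independent pointers goes back to Cook and Rackoff [7], and Hofmann and Schöpp [14] used iterated wreath products against deterministic transitive closure. Our coverings are permutation voltage graphs [10]. The deep results we import are Dickson's list of subgroups of $\mathrm{PSL}_2(p)$ and Helfgott's diameter bound.

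Section 2 describes the programs, domains and coverings. Section 3 eliminates one register. Section 4 iterates the elimination and draws the conclusions.

Completeness here refers to the exact flow of control, rather than to the over-approximation at labels used in [3], so there are no false alarms. The domain $A$ is built for the purpose, however. It is not the integers, and we claim no useful complexity bound for it.

## 2 Semantic Model

A *domain* is a structure $X=(X;o,a,b)$, where $o\in X$ and $a,b$ are permutations. The free group $F$ on $a,b$ acts on $X$ on the right, and formulae may use terms $xw$ with $w\in F$. We view $X$ as a graph with an edge $(x,s)$ from $x$ to $xs$ for each $s\in\{a,b\}$. Distance and connectedness ignore directions. The *girth* is the least length of a nonempty reduced word having a fixed point.

Programs are those of [3], with terms and guards taken from this first-order language and with unrestricted choice $P\mid P'$. Subroutines are non-recursive, and their bodies can be left only by a return or an exception. Each label is declared once and placed once within its scope.

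After expanding calls, a program is a finite flowchart. Every statement occurrence has an entry node and an exit node for each colour $\mathbf N,\mathbf R,\mathbf B,\mathbf G_l,\mathbf E_k$, linked in the usual way. In particular, the $\mathbf G_l$ exit of the body of $\mathbf{label}\ l.P$ leads to the normal exit of the statement $P':l$ inside it.

A postcondition $\omega=\mathbf N\psi_{\mathbf N}\vee\mathbf R\psi_{\mathbf R}\vee\cdots$ gives one assertion per colour. For $P$ without free labels, $\{\varphi\}P\{\omega\}$ is *valid* if every run that starts in $\varphi$ and leaves $P$ satisfies the assertion for its exit colour.

**Table 1.** The NRB rules, after [3]. The assertion $\theta_l$ is the assumption for label $l$, and $\xi$ is a disjunction over abnormal colours not otherwise displayed in the rule. Implications are required to be true in the domain.

| Premises | Conclusion |
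|---|---|
| none | $\{\varphi\}\,\mathbf{skip}\,\{\mathbf N\varphi\}$, $\{\varphi[e/x]\}\,x{=}e\,\{\mathbf N\varphi\}$ |
| none | $\{\varphi\}\,\mathbf{return}\,\{\mathbf R\varphi\}$, $\{\varphi\}\,\mathbf{break}\,\{\mathbf B\varphi\}$, $\{\varphi\}\,\mathbf{throw}\ k\,\{\mathbf E_k\varphi\}$ |
| $\{\varphi\}P\{\mathbf N\psi\vee\xi\}$, $\{\psi\}P'\{\mathbf N\chi\vee\xi\}$ | $\{\varphi\}P;P'\{\mathbf N\chi\vee\xi\}$ |
| $\{\varphi\}P\{\mathbf B\psi\vee\mathbf N\varphi\vee\xi\}$ | $\{\varphi\}\,\mathbf{do}\ P\{\mathbf N\psi\vee\xi\}$ |
| $\{\varphi\wedge\chi\}P\{\omega\}$ | $\{\varphi\}\,\chi\to P\{\omega\}$ |
| $\{\varphi\}P\{\omega\}$, $\{\varphi\}P'\{\omega\}$ | $\{\varphi\}P\mid P'\{\omega\}$ |
| $\varphi\Rightarrow\theta_l$ | $\{\varphi\}\,\mathbf{goto}\ l\,\{\mathbf G_l\varphi\}$ |
| $\{\varphi\}P\{\omega\}$, $\mathbf N\theta_l\Rightarrow\omega$ | $\{\varphi\}P:l\,\{\omega\}$ |
| $\{\varphi\}P\{\mathbf G_l\theta_l\vee\mathbf N\psi\vee\xi\}$ | $\{\varphi\}\,\mathbf{label}\ l.P\{\mathbf N\psi\vee\xi\}$, discharging $\theta_l$ |
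| $\{\varphi\}\,\mathrm{body}(h)\,\{\mathbf R\psi\vee\xi\}$, only exceptions in $\xi$ | $\{\varphi\}\,\mathbf{call}\ h\,\{\mathbf N\psi\vee\xi\}$ |
| $\{\varphi\}P\{\mathbf N\chi\vee\mathbf E_k\psi\vee\xi\}$, $\{\psi\}P'\{\mathbf N\chi\vee\mathbf E_k\psi'\vee\xi\}$ | $\{\varphi\}\,\mathbf{try}\ P\ \mathbf{catch}(k)\ P'\{\mathbf N\chi\vee\mathbf E_k\psi'\vee\xi\}$ |
| $\varphi'\Rightarrow\varphi$, $\{\varphi\}P\{\omega\}$, $\omega\Rightarrow\omega'$ | $\{\varphi'\}P\{\omega'\}$ |

The first proposition is the standard argument, as in [4, 6].

**Proposition 1.** *The rules are sound. If the set of states reachable from $\varphi$ at each node of $P$ is first-order definable, then every valid triple $\{\varphi\}P\{\omega\}$ is derivable.*

*Proof.* A derivation attaches to each node an assertion, and these assertions are preserved along every link. For a jump, the assertion at the $\mathbf G_l$ exit implies $\theta_l$, which implies the assertion after the label. Soundness follows by induction on runs.

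Conversely, attach to each node a definition of its reachable set. Let $\theta_l$ be the definition at the $\mathbf G_l$ exit of the body of the declaration of $l$. These assertions are preserved along every link, which supplies all the implications required by the rules. Structural induction then derives, for each occurrence, the triple formed by its entry and exit assertions. For a loop, the invariant is the assertion at the entry of its body. ∎

**Proposition 2.** *From a first-order formula one can compute a quantifier-free formula and a number $r$ such that the two formulae are equivalent on all domains of girth greater than $r$. For a sentence, the result is a truth value.*

*Proof.* In large girth, $xw=xw'$ holds exactly when $w=w'$ in $F$, and likewise with $o$ in place of $x$. To eliminate $\exists y$ from a conjunction of the remaining literals, substitute for $y$ if an equation determines it. Otherwise only boundedly many values of $y$ are excluded, and a domain of large girth has others. ∎

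We now define the coverings. For a prime $p\ge5$ let $\Gamma=\mathrm{PSL}_2(p)$, made into a domain by $o=1$ and right multiplication by

$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

These generate $\Gamma$ and have order $p$. We have $|\Gamma|=p(p^2-1)/2$, and all element orders are at most $p$. The two matrices freely generate a subgroup of $\mathrm{PSL}_2(\mathbb Z)$, so the girth of $\Gamma$ tends to infinity with $p$.

Let $C$ be a finite set of *lanes*, with a distinguished lane $c_0$ and a permutation $\mu$ all of whose cycles have length 3. On a domain $Y$, let $\tau_s$ exchange $o$ with $os$ and fix everything else. A *switch* is one of the following symbols, each denoting a permutation of $C\times Y$ for every $Y$:

- $\mu$, acting on the lane;
- $t(c,c',g)$, where $c\ne c'$ and $g\in\{1,a^{\pm1},b^{\pm1},\tau_a,\tau_b\}$. This exchanges $(c,y)$ with $(c',yg)$ for all $y$, and fixes the other lanes pointwise.

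**Definition 1.** A *scheme* $\Sigma$ consists of $\Gamma$, $C$, and a set of *special* edges of $\Gamma$, each carrying a switch, such that:

1. For $s\in\{a,b\}$, each $s$-cycle has at most one special $s$-edge. No special edge is incident with $1$.
2. Every switch occurs.
3. The switch $\mu$ occurs on exactly two edges, $(\gamma_a,a)$ and $(\gamma_b,b)$, and $\gamma_a\langle a\rangle\gamma_a^{-1}\ne\gamma_b\langle b\rangle\gamma_b^{-1}$.

The domain $\Sigma Y$ is $\Gamma\times C\times Y$, with base point $(1,c_0,o)$. A generator $s$ changes $\gamma$ to $\gamma s$ and, if $(\gamma,s)$ is special, applies its switch to the other two coordinates.

We call the three coordinates the *position*, *lane* and *value* of a point. A relation on $\Sigma Y$ amounts to a finite family of relations on $Y$, indexed by positions and lanes.

**Proposition 3.** *The girth of $\Sigma Y$ is at least that of $\Gamma$. Points with equal lane and value are at distance less than $|\Gamma|$. If $Y$ is connected, so is $\Sigma Y$. First-order definitions translate in both directions between $\Sigma Y$ and $Y$, effectively and independently of $Y$.*

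*Proof.* Projection to $\Gamma$ gives the girth bound. Every special edge can be bypassed by going the other way round its cycle, so each set $\Gamma\times\{c\}\times\{y\}$ is connected by ordinary edges. The switches $t(c,c',g)$ join these sets together when $Y$ is connected.

The operations of $\Sigma Y$ are definable over $Y$, which gives one translation. For the other, note that $xs^{2p}\ne x$ exactly when the position of $x$ lies in $\gamma_s\langle s\rangle$, because all switches except $\mu$ are involutions. Fix $\gamma\in\Gamma$ and apply this test to $xw$, where $w$ represents $\gamma^{-1}\gamma_s$. It then says that the position $\delta$ of $x$ satisfies
$$\delta\gamma^{-1}\in\gamma_s\langle s\rangle\gamma_s^{-1}.$$
By condition 3, the two tests together say $\delta=\gamma$. Thus positions are definable, and fixed words change position without changing lane or value.

At the source of a special $s$-edge, the map $x\mapsto xs^p$ applies its switch. So every switch is definable. Lanes are definable because $t(c,c',1)$ moves exactly the lanes $c,c'$ and $|C|\ge3$. These switches also identify the copies of $Y$ with each other, and $t(c,c',a)$ and $t(c,c',b)$ recover its operations. ∎

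**Definition 2.** A *machine* with $d$ registers has a finite set $Q$ of states and first-order formulae $\delta_{qq'}(\bar x,\bar y)$, where $\bar x,\bar y$ are $d$-tuples. Over a domain $X$, these define the steps between *configurations* in $Q\times X^d$. *Reachability* is the reflexive and transitive closure of the step relation.

## 3 Eliminating a register

Fix a machine $M$ with $d\ge1$ registers. We seek a scheme $\Sigma$ that reduces reachability for $M$ over $X=\Sigma Y$ to reachability over $Y$ with $d-1$ registers, for every connected $Y$. The argument is given first and the theorem at the end. Constants in $O(\cdot)$ depend only on $M$.

**Spread configurations.** By Proposition 2, in large girth we may take the formulae of $M$ to be quantifier-free. Their atoms have the form $uw=v$, where $u,v$ are variables or $o$, and $|w|\le\rho$ for a fixed $\rho\ge1$. We take $p$ large enough for this, and for the girth to exceed $2\rho$.

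A tuple is *$k$-spread* if its entries and $o$ are pairwise more than $k$ apart. Let $\bar x,\bar y$ be $2\rho$-spread. Each $x_j$ is within distance $\rho$ of at most one $y_k$, and conversely. In that case $y_k=x_jw$ for a unique reduced word of length at most $\rho$. The resulting partial injection of registers, labelled by words, is the *type* of $(\bar x,\bar y)$. It determines the truth of every atom.

Let $\mathcal G$ be the finite directed multigraph on $Q$ with an arc $q\to q'$ for each type that makes $\delta_{qq'}$ true. A strongly connected component is *lossy* if it contains an arc whose injection is not total. Otherwise it is *rigid*.

For $q$ in a lossy component, take a closed walk at $q$ through a non-total arc. Some power $V_q$ of that walk induces an idempotent partial injection, that is, the identity on a proper subset $J_q$ of the registers. It multiplies register $j\in J_q$ by a word $v_{q,j}$.

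In a rigid component $K$, we follow $d$ *heads* as they pass between registers. Formally, lift $K$ to $K\times\mathrm{Sym}(d)$, recording which register holds which head. Every lifted arc lies on a cycle, so the lift is a disjoint union of strongly connected *control graphs*. Those over the same $K$ differ only by renaming heads. An arc $e$ multiplies head $j$ by a word $w_j(e)$. We add a head $0$ that stays at $o$.

A *placement* is a vertex of a control graph together with a point of $X$ for each head. A configuration in $K$ is viewed as a placement by using the identity permutation. Directed walks act on all placements, and they give runs of $M$ as long as the placements remain $2\rho$-spread. Conversely, every $2\rho$-spread run within $K$ arises in this way.

**Routes.** For each arc $e$ of a control graph, fix a directed walk $\bar e$ such that $e\bar e$ is closed. Put $L=6|\Gamma|$, and let $e^{-1}$ stand for the directed walk $\bar e(e\bar e)^{L-1}$.

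A *route* $W$ is a concatenation of arcs and these inverse arcs. Its length $|W|$ counts the factors, and $W^{-1}$ is formed as usual. The *formal word* of head $j$ reads $w_j(e)$ for $e$ and $w_j(e)^{-1}$ for $e^{-1}$. A route changes the position of each head by its formal word. Condition (P1) below will make the same true of its point in $X$.

Choose a root in each control graph. The formal words of head $j$ along closed routes at the root form a finitely generated subgroup $H_j\le F$, independent of $p$. Call the head *confined* if $H_j$ is cyclic or trivial, and *roaming* otherwise.

We use two published facts.

- Every proper subgroup of $\mathrm{PSL}_2(p)$ is metabelian or is isomorphic to $A_4$, $S_4$ or $A_5$ (Dickson [8]).
- There is an absolute constant $\kappa$ such that every connected Cayley graph of $\mathrm{SL}_2(p)$, and hence of $\mathrm{PSL}_2(p)$, has diameter $O(\log^\kappa p)$ (Helfgott [12]).

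By the first, proper subgroups satisfy the law $[[x_1,x_2],[x_3,x_4]]^{60}=1$. For a roaming head, $H_j$ is a nonabelian free group and violates that law. The violation survives modulo all large $p$, so $H_j$ maps onto $\Gamma$ (compare [2]). By the second fact, for every $g\in\Gamma$ there is then a closed route $W_{j,g}$ of length $O(\log^\kappa p)$ that multiplies the position of head $j$ by $g$.

The *footprint* $\mathrm{Ft}_j(W)$ is the $2\rho$-neighbourhood in $\Gamma$ of the path traced by head $j$, starting at $1$, when $W$ is executed as a directed walk. Starting at $\gamma$ translates it to $\gamma\,\mathrm{Ft}_j(W)$. Since element orders are at most $p$, each factor of $W$ contributes $O(p)$ positions. For the same reason, all powers of a nonempty closed route $W$ have footprints of size $O(p^2|W|)$.

For a confined head, let $U_j$ be the union of its footprints over all routes from the root. It lies within distance $O(1)$ of the cyclic image of $H_j$, so $|U_j|=O(p)$.

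**Lemma 1.** *Suppose a control graph has a roaming head and $p$ is large. There is a closed route $z$ at the root, with footprints of size $O(p^2\log^\kappa p)$, such that:*

- *every head returns to its position;*
- *every confined head has trivial formal word in $F$;*
- *some roaming head $i$, started at $1$, crosses some edge $(v_0,s)$ of $\Gamma$ an odd number of times.*

*Proof.* The group $\Gamma$ contains $A_4$, so some commutator $[g,g']$ is an involution. For a roaming head $j$, put $h=[W_{j,g},W_{j,g'}]$. Its formal word is trivial on confined heads, and its image in $\Gamma^d$ has even order $2\nu$. Hence $h^\nu$ acts as an involution $v$ on some roaming head $i$. Put $z=h^{2\nu}$.

Let $P$ be the path of head $i$ along $h^\nu$, regarded as a sum of edges modulo 2. Its path along $z$ is $P+vP$. Suppose this is zero. Left multiplication by $v$ acts freely on edges, so $P=P'+vP'$ for some sum of edges $P'$. Taking boundaries shows that the vertex set $\partial P'+\{1\}$ is $v$-invariant, and thus of even size. But $\partial P'$ also has even size, a contradiction. ∎

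**Choice of the scheme.** Fix $z,i,v_0,s$ for each control graph with a roaming head, and put
$$Z_g=W_{i,g}\,z\,W_{i,g}^{-1}.$$
All these routes have footprints of size at most some $\Delta=O(p^2\log^\kappa p)$.

Closed routes at the root act on the tuples of positions $\bar\gamma\in\Gamma^d$, dividing them into *orbits*. For $x\in\Gamma$, let $Z(\bar\gamma,x)$ be the route $Z_g$ with $\gamma_i g v_0=x$. Started from $\bar\gamma$, its middle part takes head $i$ across $(x,s)$ an odd number of times. Put
$$S(\bar\gamma,x)=\bigcup_{j\text{ roaming}}\gamma_j\,\mathrm{Ft}_j\bigl(Z(\bar\gamma,x)\bigr).$$

Call the following finitely many words *listed*: $a$, $b$, the words $v_{q,j}$, and the words of the heads along the walks $e\bar e$. For a listed word $u$, let $\mathrm{Cyc}(u)$ be the set of $O(p)$ vertices on the path traced from $1$ by its powers. We say that a set of positions *contains* an edge if it contains its source.

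**Lemma 2.** *For all large $p$ there is a scheme with $3d+3$ lanes satisfying the following.*

**(P1)** *No left translate of a set $\mathrm{Cyc}(u)$ or $U_j$ contains two special edges.*

**(P2)** *For each control graph with a roaming head, each orbit contains a tuple $\bar\gamma$, its* hub, *with this property: every switch $t\ne\mu$ occurs on an edge $(x,s)$ such that $S(\bar\gamma,x)$ contains no other special edge.*

*Proof.* Put $k=3d+1$. For each switch $t\ne\mu$ and each letter $a,b$, allocate $2k$ special edges. Allocate one more for each letter to carry $\mu$. The total number $m$ depends only on $d$. Choose their sources $x_1,\dots,x_m$ independently and uniformly in $\Gamma$.

Two sources $x,x'$ lie in a common translate of $U$ exactly when $x^{-1}x'\in U^{-1}U$. For $|U|=O(p)$ this has probability $O(1/p)$. So (P1) holds with probability tending to 1. So do the remaining conditions of Definition 1; for condition 3, use the fact that $\Gamma$ has $p+1$ conjugate subgroups of order $p$.

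Fix an orbit. With $\bar\gamma$ uniform in it, define
$$f(x,y)=\Pr[\,y\in S(\bar\gamma,x)\,].$$
Each row sum of $f$ is at most $d\Delta$. For fixed $\bar\gamma$, the map $x\mapsto g$ is a bijection, and for each roaming $j$ the position $\gamma_j$ is uniform in $\Gamma$. Therefore each column sum satisfies
$$\sum_x f(x,y)\le\sum_g\sum_{j\text{ roaming}}\frac{|\mathrm{Ft}_j(Z_g)|}{|\Gamma|}\le d\Delta .$$

Call $x,y$ *adjacent* if $f(x,y)$ or $f(y,x)$ exceeds $m^{-2}$. Every point has at most $2dm^2\Delta$ neighbours. Whatever the earlier sources are, the next one is adjacent to one of them with probability at most $p^{-1+o(1)}$. Hence the probability that at least $k$ sources are adjacent to earlier ones is at most $p^{-k+o(1)}$. The same holds with "later" in place of "earlier".

There are $O(p^{3d})$ orbits altogether. With probability tending to 1, then, for every orbit fewer than $2k$ sources are adjacent to another source. Fix such a choice that also meets the earlier requirements.

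Given an orbit, select for each $t\ne\mu$ an $s$-edge carrying $t$ whose source is adjacent to no other source. The probability over $\bar\gamma$ that $S(\bar\gamma,x)$ contains another source, for some selected source $x$, is at most $m(m-1)/m^2<1$. So a hub exists. ∎

Fix this scheme and one hub per orbit. For a listed word $u$, the path of $u^{|\Gamma|}$ from any position is closed and meets at most one special edge. Switches have order 2 or 3, so
$$u^L\text{ acts trivially on }X.\tag{1}$$
In particular $e^{-1}$ undoes $e$ on $X$, and every route acts on $X$ by its formal words.

**Codes.** From now on, *bounded* means bounded by a number computable from $M$ and $\Sigma$, independently of $Y$. A configuration is *far* if it is $R$-spread, where $R$ will be chosen after all the bounds below. One arc changes the distance between two heads by at most $2\rho$. Thus, for large $R$, any control walk of bounded length from a far configuration is a run of $M$.

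We assign *codes* to certain configurations. A code consists of a tag from a finite set and $d-1$ elements of $Y$, padded with $o$ if necessary. The different cases use different tags. The coding relation will be first-order definable over $Y$, and will satisfy:

$$\text{configurations sharing a code are reachable from each other.}\tag{2}$$

**Case not far.** Some register satisfies $x_j=x_kw$ with $k\ne j$ and $|w|\le R$, where $x_0=o$. The tag records the state, $j,k,w$, and the positions and lanes of the registers other than $j$. Their $d-1$ values complete the code. The code determines the configuration, so (2) holds.

**Case far, lossy component.** Code $(q,\bar x)$ by $q$ and the registers in $J_q$. We must connect any two far tuples $\bar x,\bar y$ that agree on $J_q$.

Along the walk $V_q^L$, the partial injections link register occurrences into *threads*. Specifying one point on a thread, its anchor, determines all the others. They lie within distance $\ell=\rho L|V_q|$ of the anchor. Only the threads of $J_q$ reach from beginning to end, and by (1) these return to their starting points.

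Put $D=2\ell+2\rho$. Choose $\bar z$ agreeing with $\bar x$ on $J_q$, with its other entries more than $D$ from each other, from $o$, and from all entries of $\bar x,\bar y$. Anchor the threads meeting the beginning at $\bar x$, and those meeting the end at $\bar z$. Anchor the rest so that all anchors and $o$ are pairwise more than $D$ apart.

There is room for these boundedly many choices. Since $X$ is connected and has a far tuple, it contains a geodesic of length $R$. A ball of radius $D$ covers at most $2D+1$ points of that geodesic.

Distinct threads now stay more than $2\rho$ from each other and from $o$. Every consecutive pair of tuples therefore has the prescribed type, and $(q,\bar x)$ reaches $(q,\bar z)$. The same construction leads from $(q,\bar z)$ to $(q,\bar y)$. This proves (2).

**Case far, rigid component with a roaming head.** First follow a route of bounded length to the root, with the heads at the positions of a hub. For each $t\ne\mu$, let $Z_t$ be the route supplied by (P2). It has three properties.

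- (a) Every confined head returns to its point of $X$.
- (b) Every roaming head returns to its position, and its lane-value pair is acted on by either $1$ or $t$. Which alternative occurs depends only on the hub, the head and $t$. For head $i$ it is $t$.
- (c) If a roaming head starts with pair $\eta$, then throughout $Z_t$ every point within distance $2\rho$ of it has pair $\eta$ or $\eta t$.

Property (a) follows from Lemma 1 and (1). The other two hold because the footprints contain just one special edge, carrying the involution $t$, and head $i$ crosses it oddly during $z$.

By (P1), each confined head can occupy at most three lanes on routes from this placement. These form the orbit of its present lane under the switch, if any, in its translate of $U_j$. Call all such lanes *reserved*. A lane is *vacant* if it is neither reserved nor occupied by a roaming head. At most $3d+1$ lanes are not vacant, so a vacant lane always exists.

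Let $c$ be the current lane of head $i$, and let $I$ be the set of roaming heads in lane $c$. A *shift* is a route $Z_{t(c,c',g)}$ with $c'$ vacant. It moves a subset of $I$, including $i$, to lane $c'$, and returns all other heads to their points. Thus shifts can only shrink $I$. They preserve the reserved lanes, and after one shift the lane of $i$ is not reserved.

The effect of a route on lanes does not depend on values. Among the finitely many lane assignments obtainable by one or more shifts, choose one minimising $|I|$, and reach it by boundedly many shifts. Call the result the *normal form* of the original configuration. By minimality, all subsequent shifts move the whole of $I$.

The route to the normal form has bounded length, and depends only on the original state, positions and lanes. So the normal form is first-order definable. For large $R$, this route followed by its inverse is a run, and the configuration and its normal form are mutually reachable. The normal form is also $R'$-spread, with $R-R'$ bounded. By Proposition 3, the heads in $I$ therefore have pairwise distinct values $y_j$.

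We claim that *every* sequence of shifts from the normal form is a run, however long it is. Consider one shift, with switch $t(c,c',g)$.

The heads outside $I$, including head $0$, start from their points in the normal form and move a bounded distance. They therefore remain more than $2\rho$ apart. None of them enters lane $c$ or $c'$, since confined heads stay in reserved lanes and, by (c), the other roaming heads keep their lanes.

By (c), every point within $2\rho$ of a head $j\in I$ has its pair in
$$\{(c,y_j),\ (c',y_jg)\}.$$
These sets are disjoint for different $j\in I$. So no other head comes within $2\rho$ of head $j$. The shift is a run, and it leaves the values in $I$ distinct. The claim follows by induction.

A shift with switch $t(c,c',g)$, followed by one with switch $t(c',c,1)$, applies $g$ to every value in $I$ and changes nothing else. Thus we can apply any element of the group generated by $a,b,\tau_a,\tau_b$ to those values.

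This group contains every finitely supported permutation of $Y$. Indeed, $w^{-1}\tau_sw$ exchanges $ow$ and $osw$. These pairs form a connected graph on $Y$, because every point is $ow$ for some word $w$, whose letters can be removed one at a time from the left. Transpositions along a connected graph generate all finitely supported permutations.

The values in $I$ can consequently be replaced by any other pairwise distinct values. We take as tag the control graph, hub and lane assignment of the normal form. The values of the heads outside $I\cup\{0\}$ complete the code. There are at most $d-1$ of them, and (2) holds.

**Case far, rigid component with all heads confined.** These configurations receive no code. During a far run within such a component, head $j$ stays in a left translate of $U_j$. By (P1) it takes at most three lane-value pairs, and so visits at most $3|\Gamma|$ points. The run therefore visits at most $|Q|(3d|\Gamma|)^d$ configurations.

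A far run cannot return to a component of $\mathcal G$ that it has left. Hence a run without repetitions that consists of uncoded configurations has at most
$$N=|Q|^2(3d|\Gamma|)^d$$
configurations.

This exhausts the cases, and we fix $R$ large enough for all of them. Let $M'$ have the tags as states and $d-1$ registers. It steps from code $u$ to code $u'$ when some configuration with code $u$ reaches one with code $u'$ in at most $N+1$ steps. By Proposition 3, this condition is first-order over $Y$.

A configuration $\alpha$ reaches $\beta$ exactly when one of the following holds:

- $\alpha$ reaches $\beta$ in at most $N$ steps.
- There are configurations $\alpha',\beta'$ with codes $u,u'$ such that $\alpha$ reaches $\alpha'$ in at most $N$ steps, $u$ reaches $u'$ in $M'$, and $\beta'$ reaches $\beta$ in at most $N$ steps.

Sufficiency follows from (2). For necessity, cut a shortest run at its coded configurations.

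The construction is effective. A head is confined exactly when the generators of $H_j$ commute. For each $p$, the girth and surjectivity requirements can be checked, shortest routes $W_{j,g}$ can be found, and (P1) and (P2) can be tested for each choice of special edges. Lemma 2 guarantees that the search succeeds. We have proved:

**Theorem 1 (Register elimination).** *Given a machine $M$ with $d\ge1$ registers and a number $r$, one can compute a scheme $\Sigma$ whose group has girth greater than $r$, a machine $M'$ with $d-1$ registers, and a first-order definition of reachability for $M$ over $\Sigma Y$ in terms of reachability for $M'$ over $Y$. The definition is correct for every connected domain $Y$.*

## 4 Completeness for nondeterministic programs

Write FO(TC) for first-order logic with an operator forming the reflexive and transitive closure of any definable relation between tuples. Parameters and arbitrary nesting are allowed. There is no separate sort of numbers.

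Given schemes $\Sigma_1,\dots,\Sigma_n$, put
$$\mathcal C_n=\{\Sigma_1\Sigma_2\cdots\Sigma_nY : Y\text{ a connected domain}\}.$$
Appending a scheme shrinks this class, by Proposition 3. An equivalence established on $\mathcal C_n$ is therefore never disturbed by later choices.

For any machine and any finite sequence of schemes, we can effectively extend the sequence so that reachability has one first-order definition throughout the resulting class. To see this, use Proposition 3 to translate the machine into one over $Y$, with the same number $d$ of registers and more states. Then argue by induction on $d$. For $d=0$, reachability is a finite Boolean combination of the transition sentences. For $d\ge1$, apply Theorem 1, and then the induction hypothesis to $M'$. Proposition 3 translates the resulting definition back.

An innermost closure operator in an FO(TC) formula is reachability for a machine that keeps the parameters in additional registers. We can thus remove the operators one at a time. If the formula is a sentence, translate the resulting first-order sentence to $Y$ and append one more scheme, of girth large enough for Proposition 2 to decide it.

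Enumerate all FO(TC) formulae and treat each in turn, appending at least one scheme every time. This gives a computable infinite sequence $\Sigma_1,\Sigma_2,\dots$. It remains to find a domain in every $\mathcal C_n$.

Let $A_n$ be the set of sequences $(\beta_{n+1},\beta_{n+2},\dots)$, where $\beta_k$ is a position-lane pair of $\Sigma_k$ and almost all entries are $(1,c_0)$. Its base point $o$ has all entries $(1,c_0)$. We define the generators and their inverses simultaneously on all these sets by the rule
$$A_n=\Sigma_{n+1}A_{n+1}.$$

This recursion is well founded. No special edge meets $1$, so on $o$ the generators and their inverses change only the first entry. That also defines $\tau_a,\tau_b$ on every $A_n$. On any other sequence, the rule refers only to its tail, which is $o$ or has its last non-base entry earlier.

Induction on the location of that entry shows that $s$ and $s^{-1}$ undo each other. It also shows that every sequence is connected to $o$: its tail lies in the component of $o$, and applying a scheme to that component gives a connected domain. Put $A=A_0$.

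**Theorem 2 (Collapse).** *The domain $A$ is infinite, connected and computable, and belongs to every $\mathcal C_n$. From an FO(TC) formula one can compute a number $n$ and a first-order formula equivalent to it throughout $\mathcal C_n$. A sentence has the same truth value throughout its $\mathcal C_n$, and that value is computable. In particular, the FO(TC) theory of $A$ is decidable.*

If $p$ is the prime of $\Sigma_1$, then $a^{6p}=b^{6p}=1$ on every member of $\mathcal C_1$. Every element of $A$ is therefore named by a term in $o,a,b$, and is a possible final value of $x$ in
$$x=o;\ \mathbf{do}\ \{\mathbf{break}\mid x=xa\mid x=xb\}.$$

The reachable sets of a flowchart, its weakest liberal preconditions, and the validity of a triple can all be written in FO(TC). Theorem 2 and Proposition 1 now give:

**Theorem 3 (Completeness and expressiveness).** *Over $A$, the rules of Table 1 derive exactly the valid triples for the non-recursive programs of Section 2, deterministic or not. Weakest liberal preconditions are effectively first-order definable. Validity of triples is decidable, as are the side conditions of the rules.*

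The absence of a stack matters. In a domain from $\mathcal C_1$, put $x_0=o$. Let $x_{k+1}$ be the first member of
$$x_0a,\ x_0b,\ x_1a,\ x_1b,\ \dots,\ x_ka,\ x_kb$$
that is not among $x_0,\dots,x_k$, if there is one.

A recursive procedure $\mathit{next}$ with local variables computes $x_{k+1}$ from $x_k$, or reports that there is none. It scans $x_0,\dots,x_k$ as often as necessary, calling itself only on $x_0,\dots,x_{k-1}$, and so it terminates. Over $A$ it is a successor function, with which counter machines can be simulated. Adding such procedures would therefore rule out any effective, sound and complete proof system. The same procedure gives a separation for dynamic logic.

**Theorem 4 (Boolean stack).** *Suppose a vocabulary has two unary function symbols, or a function symbol of arity at least two. Then first-order dynamic logic of nondeterministic regular programs is strictly less expressive than its extension by one Boolean stack. Some formula of the extension is not even equivalent to an FO(TC) formula.*

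*Proof.* Regular dynamic logic translates into FO(TC), with iteration becoming transitive closure. So it suffices to prove the last assertion.

On $\mathcal C_1$, a nondeterministic program can simulate a stack of elements by a Boolean stack. To push $x$, push a separator, guess a walk from $o$ while pushing its letters, and check that it ends at $x$. To pop, guess an element by walking from $o$. Apply the inverses of the popped letters to a copy of it, and check that the copy is $o$ when the separator appears. Inverses are available as the powers $s^{6p-1}$.

A program with a Boolean stack can therefore implement $\mathit{next}$ and iterate it from $o$ until there is no next element. It has a terminating run exactly when the domain is finite, and dynamic logic expresses the existence of such a run. But each $\mathcal C_n$ contains both $A$ and finite domains. By Theorem 2, no FO(TC) sentence agrees with this formula.

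If the vocabulary has no constant, use a free variable for $o$. Given a binary symbol, interpret $f(x,x)=xa$ and $f(x,y)=xb$ for $y\ne x$. Then $f$ is first-order definable and $xb=f(x,f(x,x))$, so the argument still applies. Further arguments of $f$ are ignored, and other symbols are interpreted trivially. ∎

**Theorem 5 (No definable order).** *No FO(TC) formula defines a linear order on every finite connected domain. No FO(TC) sentence expresses, on these domains, the logarithmic-space property that the size is a perfect square.*

*Proof.* Connected domains $Y$ exist in every positive finite size. So $\mathcal C_n$ has members whose sizes are all the positive multiples of some number $m$, including $m^2$ and $2m^2$. Theorem 2 gives the second assertion. With a definable linear order, FO(TC) would express every logarithmic-space property [15], which gives the first. ∎

## 5 Summary

There is an infinite domain generated by two permutations on which transitive closure adds nothing to first-order logic and truth is decidable. Over it, NRB proves every valid triple about a non-recursive program, with or without nondeterminism, and proofs can be checked mechanically. The same construction separates nondeterministic dynamic logic from its extension by a Boolean stack, for the vocabularies of Theorem 4, and shows that transitive closure alone cannot order finite connected domains.

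## References

1. J. A. Bergstra, J. V. Tucker. Some natural structures which fail to possess a sound and decidable Hoare-like logic for their while-programs. *Theoret. Comput. Sci.* 17, 1982.
2. J. Bourgain, A. Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$. *Ann. of Math.* 167, 2008.
3. P. T. Breuer, S. J. Pickin. Soundness and completeness of the NRB verification logic. arXiv preprint, June 2013.
4. A. de Bruin. Goto statements: semantics and deduction systems. *Acta Inform.* 15, 1981.
5. E. M. Clarke, S. M. German, J. Y. Halpern. Effective axiomatizations of Hoare logics. *J. ACM* 30, 1983.
6. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7, 1978.
7. S. A. Cook, C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.* 9, 1980.
8. L. E. Dickson. *Linear Groups, with an Exposition of the Galois Field Theory.* Teubner, 1901.
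9. K. Etessami, N. Immerman. Reachability and the power of local ordering. *Theoret. Comput. Sci.* 148, 1995.
10. J. L. Gross, T. W. Tucker. Generating all graph coverings by permutation voltage assignments. *Discrete Math.* 18, 1977.
11. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic.* MIT Press, 2000.
12. H. A. Helfgott. Growth and generation in $\mathrm{SL}_2(\mathbb Z/p\mathbb Z)$. *Ann. of Math.* 167, 2008.
13. M. Hofmann, R. Ramyaa. Power of nondeterministic JAGs on Cayley graphs. arXiv:1310.8317, 2013.
14. M. Hofmann, U. Schöpp. Pointer programs and undirected reachability. *LICS*, 2009.
15. N. Immerman. Languages that capture complexity classes. *SIAM J. Comput.* 16, 1987.
16. R. J. Lipton. A necessary and sufficient condition for the existence of Hoare logics. *FOCS*, 1977.
17. A. P. Stolboushkin, M. A. Taitslin. Deterministic dynamic logic is strictly weaker than dynamic logic. *Inform. and Control* 57, 1983.
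18. J. Tiuryn. Unbounded program memory adds to the expressive power of first-order programming logic. *Inform. and Control* 60, 1984.
19. P. Urzyczyn. A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs. *Inform. and Control* 56, 1983.
20. P. Urzyczyn. Deterministic context-free dynamic logic is more expressive than deterministic dynamic logic of regular programs. *Fund. Inform.* 10, 1987.
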